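# Fundamental Limits of Additive Embeddings for Distributed Matrix Multiplication over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** To compute a function of two separately observed sources, one can transform each source so that the sum of the transforms determines the function, and then convey the sum with a linear code. Malak designed such transformations for the product $\mathbf A^\intercal\mathbf B$ of two $m\times l$ matrices over $\mathbb F_q$. We ask how small the sum can be made when the transformations, the abelian group and the blocklength are arbitrary, and the sum must determine the product for every input. For independent uniform sources and $l\ge2$, the least entropy per product, in $q$-ary symbols, is $\frac32ml-\lfloor m/2l\rfloor$ when $m\ge 2l$ and $2ml-\lfloor m^2/4\rfloor-1$ when $m\le 2l$, up to an additive $O(\min\{m,l\}/q)$. The cut-set bound is only $ml$. The converse rests on an extension of Schur's theorem on commuting matrices to rectangular matrices. For every nondegenerate bilinear map over $\mathbb F_q$, we also give a single-letter formula, accurate to within twice the output dimension, for the number of adder-channel uses needed for zero-error computation. Our converses do not cover transformations that fail on some inputs.

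**Index Terms.** Distributed computation, function embedding, Körner–Marton coding, adder channel, distributed matrix multiplication, commuting matrices.

## I. Introduction

Linear codes are well matched to addition. Two separate encoders can convey the sum of their sources when each uses a rate equal to the entropy of that sum [2], and over a channel that adds its inputs this rate is paid only once [3]. To compute a non-linear function in the same way, one first transforms the sources so that the function can be read off from a sum [4]. The size of that sum then governs the cost.

Malak [1] carried out this plan for $\mathbf A^\intercal\mathbf B$ with $\mathbf A,\mathbf B\in\mathbb F_q^{m\times l}$. For even $m$, split each matrix into a top and a bottom half. The identity behind [1, Theorem 3] is

$$\mathbf A^\intercal\mathbf B=\mathbf A_1^\intercal(\mathbf A_2+\mathbf B_1)+(\mathbf A_2+\mathbf B_1)^\intercal\mathbf B_2-(\mathbf A_1^\intercal\mathbf A_2+\mathbf B_1^\intercal\mathbf B_2).\tag{1}$$

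It shows that a sum of length $\frac32ml+l^2$ determines the product. If the product is known to be symmetric and $q$ is odd, length $ml+l^2$ is enough [1, Proposition 1]. Sending both matrices takes $2ml$ symbols, and the cut-set bound is $ml$.

Is the factor $3/2$ a limitation of (1), or of matrix multiplication itself? More generally, what is the best transformation for each shape? We answer this for independent uniform sources and transformations that are correct on all inputs. Up to a term that vanishes as $q\to\infty$, the largest possible saving in entropy over $2ml$ is

$$\kappa(m,l)\triangleq\begin{cases}m, & l=1,\\ \lfloor m^2/4\rfloor+1, & l\ge2,\ m\le 2l,\\ ml/2+\lfloor m/2l\rfloor, & l\ge 2,\ m\ge 2l.\end{cases}\tag{2}$$

The factor $3/2$ is therefore correct for $1\ll l\ll m$. For fixed $l\geq 2$ and $m\to\infty$, the correct factor is $\frac32-\frac1{2l^2}$. Table I compares three shapes.

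| Shape | Cut-set bound | Better of (1) and $2ml$ | Least entropy as $q\to\infty$ |
|---|---|---|---|
| $l=2$, $4\mid m$ | $2m$ | $3m+4$ | $11m/4$ |
| $m=2l$ | $2l^2$ | $4l^2$ | $3l^2-1$ |
| $m=l$ | $m^2$ | $2m^2$ | $\lceil 7m^2/4\rceil-1$ |

*Table I. Size of a sum that determines $\mathbf A^\intercal\mathbf B$, in $q$-ary symbols.*

### A. Main Contributions of this Work

- **Matching bounds for all shapes and fields.** For independent uniform sources, we construct sums of entropy at most $2ml-\kappa+O(\min\{m,l\}/q)$ (Theorem 1). Up to a term of the same order, no transformations that are correct on all inputs do better, in any abelian group and at any blocklength (Theorem 4, Corollary 1). The converse also gives a bound for correlated sources, which we do not claim to be tight.

- **A rectangular Schur theorem.** We bound the dimension of spaces of pairs of $m\times l$ matrices that satisfy $a^\intercal b'=a'^\intercal b$ (Theorem 3, Lemma 4). This is the main step of the converse, and it accounts for every term in (2).

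- **General bilinear maps.** For every nondegenerate bilinear map over $\mathbb F_q$, linear transformations with quadratic corrections are optimal among zero-error transformations, to within twice the output dimension (Proposition 1, Theorem 2).

- **Chain products.** For a product of $K$ independent uniform invertible $m\times m$ matrices held by $K$ sources, the largest zero-error saving in entropy tends to $(K-1)(\lfloor m^2/4\rfloor+1)$ as $q\to\infty$ (Propositions 3 and 4). Chain products are listed as a future direction in [1].

### B. Related Work and Connections to the State of the Art

*a) Coding for computing.* Körner and Marton [2] showed that linear codes can beat Slepian–Wolf coding [5] when only a sum is wanted, and Ahlswede and Han [6] combined the two methods. Krithivasan and Pradhan [4] embed general functions in abelian groups. They note that the order of the group can be taken between the size of the output alphabet and the product of the input alphabet sizes. Nazer and Gastpar [3] determined the computation capacity of linear functions over linear channels.

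*b) Converses for matrix products.* With separate links, the Han–Kobayashi conditions [7] force a sum rate of at least $H(\mathbf A\mid\mathbf B)+H(\mathbf B\mid\mathbf A)$ for sources of full support [1, Theorem 5]. For independent uniform sources this is $2ml$. The smaller value $2l^2$ stated in [1, Corollary 5] for $m>l$ conflicts with that bound, so we do not use it as a benchmark. Cai and Zhu [8] recently determined the interactive information complexity of the product, which is $ml$ symbols at zero error. These results concern observers who see each message separately. For a receiver that sees only a sum, we know of no published lower bound that improves on the cut-set bounds to leading order.

*c) Algebraic and combinatorial tools.* The quadratic corrections in Proposition 1 generalize those of [1], which are closely related to Winograd's inner product identity [9]. Schur [10] and Jacobson [11] proved that commuting $m\times m$ matrices span at most $\lfloor m^2/4\rfloor+1$ dimensions, and our constructions use the algebra that attains this bound. Our proof of the first part of Theorem 3 counts generators in the spirit of Gustafson [12] and uses a maximal-rank argument of Flanders [13]. The case $a=b$ of our relation over $\mathbb C$ arises in Hodge theory, where Carlson [14] obtained bounds of about $ml/2$. We also use the standard fact that additive energy can be counted by sums or by differences [15], in an entropic form (cf. [16]).

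### C. Organization

Section II gives the model. Section III contains the constructions, Section IV the converses and optimality gaps, and Section V the questions that remain.

**Notation.** Logarithms and entropies are to base $q$. We write $[\mathbf A_1;\mathbf A_2]$ for vertical concatenation, $\operatorname{rk}$ for rank, and $\perp$ for orthogonality under the standard dot product. Throughout,

$$\mu=\min\{m,l\},\qquad u=\lfloor m/2\rfloor,\qquad v=\lceil m/2\rceil,\qquad\theta=1/(q-1).$$

Note that $uv=\lfloor m^2/4\rfloor$ and $\log(q-1)\ge1-\theta$.

## II. System Model and Problem Statement

Let $f:\mathcal U\times\mathcal V\to\mathcal W$ be a bilinear map of finite-dimensional $\mathbb F_q$-spaces. We assume that $f$ is *nondegenerate*: $f(a,\cdot)=0$ only for $a=0$, and $f(\cdot,b)=0$ only for $b=0$. Our main case is the matrix product $f(a,b)=a^\intercal b$ on $\mathcal U=\mathcal V=\mathbb F_q^{m\times l}$. Two sources observe $\mathbf A^n$ and $\mathbf B^n$, formed from $n$ i.i.d. copies of a pair $(\mathbf A,\mathbf B)$. We apply $f$ to sequences letter by letter.

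**Definition 1 (Additive embedding).** An additive embedding of $f$ with blocklength $n$ consists of an abelian group $G$ and arbitrary maps $g_1:\mathcal U^n\to G$, $g_2:\mathcal V^n\to G$ and $\psi:G\to\mathcal W^n$ such that

$$\psi\big(g_1(a)+g_2(b)\big)=f(a,b)\quad\text{for all }a\in\mathcal U^n,\ b\in\mathcal V^n.\tag{3}$$

Its *sum* is $\mathbf Z=g_1(\mathbf A^n)+g_2(\mathbf B^n)$.

Nondegeneracy forces $g_1$ and $g_2$ to be injective. We study two costs.

- $H^*(f)$ is the infimum of $H(\mathbf Z)/n$ over all embeddings, for independent uniform sources.
- $N^*(f)$ is the infimum of $N/n$ over embeddings with $G=\mathbb F_q^N$.

Clearly $H^*\le N^*$. The reciprocal of $N^*$ is the zero-error computation capacity of the noiseless adder channel over $\mathbb F_q$. When $G$ is an $\mathbb F_q$-space, an outer linear code conveys $\mathbf Z$ with vanishing error at sum rate $2H(\mathbf Z)/n$ over separate links [2], [7], or with $H(\mathbf Z)/n$ adder-channel uses per letter [3]. As in [1], the outer code may err, while the embedding is exact.

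Both costs are governed by the following objects.

**Definition 2 (Symmetric subspace).** A set $L\subseteq\mathcal U\times\mathcal V$ is *symmetric* if

$$f(a,b')=f(a',b)\quad\text{for all }(a,b),(a',b')\in L.\tag{4}$$

By bilinearity, the span of a symmetric set is symmetric. We write the elements of a symmetric subspace $L$ as $x=(a(x),b(x))$, and set $d_1(L)=\dim a(L)$ and $d_2(L)=\dim b(L)$. Let $\sigma(f)$ be the maximum of $\min\{d_1,d_2\}$ over the convex hull of the points $(d_1(L),d_2(L))$.

**Example 1 (Symmetric subspaces for matrix products).** For $l=1$, the diagonal $\{(a,a)\}$ is symmetric, with $d_1=d_2=m$. For $m=2l$, the pairs

$$a=[\lambda\mathbf I;\mathbf X^\intercal],\qquad b=[\mathbf X;\lambda\mathbf I],\qquad\lambda\in\mathbb F_q,\ \mathbf X\in\mathbb F_q^{l\times l},$$

satisfy $a^\intercal b'=\lambda\mathbf X'+\lambda'\mathbf X$. They form a symmetric subspace with $d_1=d_2=l^2+1$.

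For $m\ge2l$, place $\lfloor m/2l\rfloor$ independent copies of this subspace on disjoint sets of rows. On the remaining rows, let $a$ be free and $b$ zero, or the reverse. Averaging the two choices shows that $\sigma\ge\kappa(m,l)$ whenever $m\ge2l$.

## III. Achievability

We give two constructions. The first applies to every bilinear map, at an overhead proportional to the output dimension. The second removes this overhead for matrix products.

### A. Embeddings of General Bilinear Maps

**Proposition 1 (Linear transformations with quadratic corrections).** For every nondegenerate bilinear $f$,

$$N^*(f)\le\dim\mathcal U+\dim\mathcal V-\sigma(f)+2\dim\mathcal W.$$

For odd $q$, the last term can be replaced by $\dim\mathcal W$.

*Proof.* The maximum defining $\sigma$ is a linear program with integer data, so it is attained at rational weights. Hence, for some $n$, a product of $n$ symmetric subspaces is a symmetric subspace $L_0\subseteq\mathcal U^n\times\mathcal V^n$ with $\min\{d_1(L_0),d_2(L_0)\}=n\sigma$.

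There is a subspace $L\subseteq L_0$ of dimension $n\sigma$ on which both $a$ and $b$ are injective. To build it, note that while $\dim L<n\sigma$, both $L+\ker a$ and $L+\ker b$ are proper subspaces of $L_0$. We can then add a vector that lies in neither.

By (4), the bilinear map $S(x,y)=f(a(x),b(y))$ is symmetric on $L$. We need a map $Q:L\to\mathcal W^n$ with

$$Q(x+y)-Q(x)-Q(y)=S(x,y).\tag{5}$$

For odd $q$, take $Q(x)=S(x,x)/2$. For even $q$, the map $x\mapsto S(x,x)$ is additive, and its kernel is a subspace of codimension at most $n\dim\mathcal W$. Replace $L$ by this kernel, choose a basis $(e_i)$, and take $Q(x)=\sum_{i<j}x_ix_jS(e_i,e_j)$.

**Encoding:** Fix complements of $a(L)$ in $\mathcal U^n$ and of $b(L)$ in $\mathcal V^n$. Write $\mathbf A^n=\alpha+a(x)$ and $\mathbf B^n=\beta+b(y)$, with $x,y\in L$ and with $\alpha,\beta$ in the complements. Set

$$g_1=\big(\alpha,\,0,\,x,\,Q(x)+f(\alpha,b(x))\big),\qquad g_2=\big(0,\,\beta,\,y,\,Q(y)+f(a(y),\beta)\big).$$

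**Decoding:** Write the sum as $(\alpha,\beta,z,w)$. Bilinearity and (5) give

$$f(\mathbf A^n,\mathbf B^n)=f(\alpha,\beta)+f(\alpha,b(z))+f(a(z),\beta)+Q(z)-w.$$

The sum has length $n(\dim\mathcal U+\dim\mathcal V+\dim\mathcal W)-\dim L$. ∎

### B. Embeddings of Matrix Products from Abelian Group Actions

**Lemma 1 (Orbit embedding).** Let $\Gamma$ be an abelian subgroup of $\mathrm{GL}_m(\mathbb F_q)^n$, acting letter by letter through $\mathbf A\mapsto\gamma^\intercal\mathbf A$ and $\mathbf B\mapsto\gamma\mathbf B$. The matrix product has an embedding whose sum consists of the two orbits and one element of $\Gamma$. For independent uniform sources,

$$H(\mathbf Z)\le2nml-\log|\Gamma|+\mathbb E\log|\mathrm{Stab}(\mathbf A^n)|+\mathbb E\log|\mathrm{Stab}(\mathbf B^n)|.\tag{6}$$

*Proof.* Fix orbit representatives, and write $\mathbf A^n=\gamma^\intercal\mathbf A_0$ and $\mathbf B^n=\delta\mathbf B_0$ with $\gamma,\delta\in\Gamma$. Put $g_1=(\mathbf A_0,0,\gamma)$ and $g_2=(0,\mathbf B_0,\delta)$. The sum $(\mathbf A_0,\mathbf B_0,\gamma\delta)$ determines the product, which equals $\mathbf A_0^\intercal\gamma\delta\mathbf B_0$.

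By the orbit–stabilizer theorem, $H(\mathbf A_0)=nml-\log|\Gamma|+\mathbb E\log|\mathrm{Stab}(\mathbf A^n)|$, and likewise for $\mathbf B_0$. Adding $H(\gamma\delta)\le\log|\Gamma|$ gives (6). ∎

**Example 2 (The case $m=2l$).** When the blocks $\mathbf A_1$ and $\mathbf B_2$ are invertible,

$$\mathbf A^\intercal\mathbf B=\mathbf A_1^\intercal\Big((\mathbf A_2\mathbf A_1^{-1})^\intercal+\mathbf B_1\mathbf B_2^{-1}\Big)\mathbf B_2.$$

The middle factor is a sum of two locally computed matrices. The outer factors can be sent up to scalars, together with the product of the two scalars in the abelian group $\mathbb F_q^*$. This takes about $3l^2-1$ symbols.

To control singular inputs we use a simple estimate. Since $q^d-1\ge(q-1)d$, every random subspace $\mathcal S$ satisfies

$$\mathbb E\dim\mathcal S\le\theta\,\mathbb E\big(|\mathcal S|-1\big).\tag{7}$$

Applying (7) to the kernel, on the shorter side, of a uniform $s\times l$ matrix $\mathbf M$ gives

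$$\mathbb E\big(\min\{s,l\}-\operatorname{rk}\mathbf M\big)\le\theta q^{-|s-l|}.\tag{8}$$

**Theorem 1 (Achievability for matrix products).** For the matrix product, and for all $q$, $m$ and $l$,

$$H^*\le2ml-\kappa(m,l)+6(\mu+1)\theta.$$

*Proof.* For $\mathbf X\in\mathbb F_q^{u\times v}$, let

$$\gamma_{\mathbf X}=\begin{bmatrix}\mathbf I_u&\mathbf X\\0&\mathbf I_v\end{bmatrix},\qquad\text{so that}\qquad\gamma_{\mathbf X}\gamma_{\mathbf X'}=\gamma_{\mathbf X+\mathbf X'}.$$

Split the sources into their first $u$ and last $v$ rows. Then $\gamma_{\mathbf X}$ fixes $\mathbf A$ exactly when $\mathbf X^\intercal\mathbf A_1=0$, which imposes $v\operatorname{rk}\mathbf A_1$ independent linear conditions on $\mathbf X$. It fixes $\mathbf B$ exactly when $\mathbf X\mathbf B_2=0$, which imposes $u\operatorname{rk}\mathbf B_2$ conditions. If $\lambda\ne1$, then $\lambda\gamma_{\mathbf X}$ fixes only the zero matrix, which has probability at most $\theta$.

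**Step 1 ($m\le2l$).** Take $n=1$ and $\Gamma=\{\lambda\gamma_{\mathbf X}:\lambda\in\mathbb F_q^*,\ \mathbf X\in\mathbb F_q^{u\times v}\}$, so that $\log|\Gamma|\ge uv+1-\theta$. As $u,v\le l$, (8) bounds the stabilizer terms in (6) by $(v+1)\theta$ and $(u+1)\theta$. Thus

$$H^*\le2ml-uv-1+(m+3)\theta.\tag{9}$$

Since $m\le2\mu$, this proves the theorem for $l\ge2$ and $m\le2l$.

**Step 2 (a first bound for $m\ge2l$).** Take $n=2$. Split the first letter as $(u,v)$ and the second as $(v,u)$. The pairs $(\mathbf X,\mathbf X')\in\mathbb F_q^{u\times v}\times\mathbb F_q^{v\times u}$ form a space of dimension $2uv\ge ml$. Let $\mathcal C$ be a uniformly random subspace of dimension $ml$, and put

$$\Gamma=\{(\lambda\gamma_{\mathbf X},\lambda'\gamma_{\mathbf X'}):\lambda,\lambda'\in\mathbb F_q^*,\ (\mathbf X,\mathbf X')\in\mathcal C\}.$$

Then $\log|\Gamma|\ge ml+2-2\theta$.

The pairs $(\mathbf X,\mathbf X')$ that fix $\mathbf A^2$ form a subspace $\mathcal K$ of codimension $ml-e$, where $e\ge0$ and $\mathbb Ee\le m\theta$ by (8). Independently of $\mathcal C$, choose $\mathcal K'\subseteq\mathcal K$ of codimension $ml$ in the whole space. On average, $\mathcal C\cap\mathcal K'$ contains at most one nonzero vector. By (7),

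$$\mathbb E\dim(\mathcal C\cap\mathcal K)\le\mathbb Ee+\mathbb E\dim(\mathcal C\cap\mathcal K')\le(m+1)\theta.$$

Allowing for zero letters gives $\mathbb E\log|\mathrm{Stab}(\mathbf A^2)|\le(m+3)\theta$, and the same holds for $\mathbf B^2$. Fix a $\mathcal C$ for which the right side of (6) is at most its average. Dividing by $n=2$,

$$H^*\le\tfrac32ml-1+(m+4)\theta.\tag{10}$$

**Step 3 (extension fields).** Group the rows in sets of $j$. Let the first source read each group of $j$ entries as an element of $\mathbb F_{q^j}$ in a fixed basis, and let the second source use the trace-dual basis. The product over $\mathbb F_q$ is then the entrywise trace of the product over $\mathbb F_{q^j}$. Entropies to base $q^j$ are multiplied by $j$ on conversion to base $q$, and $j/(q^j-1)\le\theta$.

For $l=1$, apply (9) to $1\times1$ matrices over $\mathbb F_{q^m}$. This gives $H^*\le m+4\theta$.

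For $l\ge2$ and $m\ge2l$, put $j=\lfloor m/2l\rfloor-1$ and $m_0=m-2lj$, so that $2l\le m_0\le4l-1$. If $j\ge1$, treat the first $2lj$ rows by (9), as $2l$ rows over $\mathbb F_{q^j}$. Treat the last $m_0$ rows by (10). The receiver adds the two partial products, and

$$H^*\le j(3l^2-1)+(2l+3)\theta+\tfrac32m_0l-1+(m_0+4)\theta\le\tfrac32ml-\lfloor m/2l\rfloor+6(l+1)\theta.\qquad∎$$

If $G$ must be an $\mathbb F_q$-space, fix $\lambda=\lambda'=1$ throughout. For $l\ge2$ this raises the bound by $\max\{1,\lfloor m/2l\rfloor\}$. For square and wide matrices, the same construction is also short in the worst case.

**Proposition 2 (Length for square and wide matrices).** If $m\le l$, then $N^*\le2ml-\kappa(m,l)+5$.

*Proof.* Use Lemma 1 with $n=1$ and $\Gamma_0=\{\gamma_{\mathbf X}\}\cong\mathbb F_q^{uv}$. Since $\prod_{i\ge1}(1-2^{-i})>1/4$, at most $q^{rm}/|\mathrm{GL}_r(\mathbb F_q)|\le4q^{r(m-r)}$ matrices $\mathbf X$ have rank $r$. For each of them, $\gamma_{\mathbf X}$ fixes $q^{(m-r)l}$ source matrices. By Burnside's lemma, each source has at most

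$$q^{ml-uv}\Big(1+4\sum_{r\ge1}q^{-r^2}\Big)\le q^{ml-uv+2}$$

orbits. Two orbit indices and one element of $\Gamma_0$ therefore take at most $2ml-uv+4$ symbols. ∎

### C. Embeddings of Chain Products

Suppose that $K\ge2$ sources hold independent uniform matrices $\mathbf M_1,\dots,\mathbf M_K\in\mathrm{GL}_m(\mathbb F_q)$. An embedding now has $K$ maps into $G$, whose sum must determine $\mathbf M_1\cdots\mathbf M_K$ for all invertible inputs. Let $H_K^*$ be the infimum of the entropy of the sum per letter.

**Proposition 3 (Achievability for chain products).**

$$H_K^*\le K\log|\mathrm{GL}_m(\mathbb F_q)|-(K-1)\big(\lfloor m^2/4\rfloor+1-(m+1)\theta\big).$$

*Proof.* Source $i$ writes $\mathbf M_i=\lambda_i\gamma_i\mathbf R_i\delta_i$, where $\lambda_i\in\mathbb F_q^*$, $\gamma_i,\delta_i\in\Gamma_0$, $\gamma_1=\delta_K=\mathbf I$, and $\mathbf R_i$ is a fixed representative of its orbit. The sum consists of all the $\mathbf R_i$, the scalar $\prod_i\lambda_i$, and the $K-1$ elements $\delta_i\gamma_{i+1}$. These determine the product.

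For $i=1$ and $i=K$ the action is free. For the other sources, suppose that $\lambda\gamma\mathbf M_i\delta=\mathbf M_i$. Comparing eigenvalues gives $\lambda=1$, so $\gamma$ determines $\delta$. Moreover, the image of $\gamma-\mathbf I$ lies in $\mathcal E\cap\mathbf M_i\mathcal E$, where $\mathcal E$ is spanned by the first $u$ unit vectors. This intersection has on average $(q^u-1)^2/(q^m-1)\le1$ nonzero vectors. By (7), the expected logarithm of the stabilizer size is at most $v\theta$. Counting as in Lemma 1,

$$H(\mathbf Z)\le K\log|\mathrm{GL}_m(\mathbb F_q)|-(K-1)\big(uv+\log(q-1)\big)+(K-2)v\theta,$$

which implies the claim. ∎

## IV. Converses

The receiver sees $g_1+g_2$, but our converses study $g_1-g_2$. If the sum has low entropy, then the difference has large level sets. These level sets are symmetric in the sense of Definition 2, so their size can be bounded by linear algebra.

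### A. From Embeddings to Symmetric Subspaces

**Lemma 2 (Sums and differences).** Let $X$ and $Y$ be jointly distributed on finite subsets $\mathcal X$ and $\mathcal Y$ of an abelian group, and let $F_t=\{(x,y)\in\mathcal X\times\mathcal Y:x-y=t\}$. There is a pair $(\tilde X,\tilde Y)$, with the same marginals as $(X,Y)$, such that

$$H(X+Y)\ge H(X\mid Y)+H(Y\mid X)-\mathbb E\log|F_{\tilde X-\tilde Y}|.$$

*Proof.* Let $(\tilde X,Y')$ and $(X',\tilde Y)$ be copies of $(X,Y)$ that have the same sum and are conditionally independent given that sum. Then $X'-Y'=\tilde X-\tilde Y$, so $(X',Y')\in F_{\tilde X-\tilde Y}$. Hence

$$2H(X,Y)-H(X+Y)=H(\tilde X,\tilde Y,X',Y')\le H(X)+H(Y)+\mathbb E\log|F_{\tilde X-\tilde Y}|.\qquad∎$$

For an embedding, take $\mathcal X$ and $\mathcal Y$ to be the images of the injective maps $g_1$ and $g_2$. We identify $F_t$ with $\{(a,b)\in\mathcal U^n\times\mathcal V^n:g_1(a)-g_2(b)=t\}$.

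**Lemma 3 (Level sets of the difference).** Let $F_t$ be nonempty, and let $L_i\subseteq\mathcal U\times\mathcal V$ be the span of the $i$-th letters of its elements. Then each $L_i$ is symmetric, and

$$\log|F_t|\le\min\Big\{\sum_{i=1}^nd_1(L_i),\ \sum_{i=1}^nd_2(L_i)\Big\}.$$

*Proof.* If $(a,b),(a',b')\in F_t$, then $g_1(a)+g_2(b')=g_1(a')+g_2(b)$. By (3), $f(a,b')=f(a',b)$ in every letter. Since $g_1$ and $g_2$ are injective, an element of $F_t$ is determined by $a$ alone, and also by $b$ alone. Counting the possible values of each gives the bound. ∎

**Theorem 2 (Optimality gap for bilinear maps).** For every nondegenerate bilinear map over $\mathbb F_q$, with $D=\dim\mathcal U+\dim\mathcal V-\sigma(f)$,

$$D\le H^*(f)\le N^*(f)\le D+2\dim\mathcal W.$$

*Proof.* Lemma 3 gives $\log|F_t|\le n\sigma(f)$, so Lemma 2 gives the first inequality. The last one is Proposition 1. ∎

### B. A Rectangular Schur Theorem

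In this subsection $f(a,b)=a^\intercal b$ over an arbitrary field $\mathbb F$. Write $a_i(x)$ and $b_j(x)$ for the columns of $a(x)$ and $b(x)$. Symmetry of $L$ means that

$$a_i(x)^\intercal b_j(y)=a_i(y)^\intercal b_j(x)\quad\text{for all }x,y\in L\text{ and all }i,j.\tag{11}$$

Call $L$ *spanning* if the vectors $a_i(x)$ span $\mathbb F^m$ and the vectors $b_j(x)$ also span $\mathbb F^m$.

**Theorem 3 (Rectangular Schur theorem).** Every spanning symmetric subspace $L\subseteq\mathbb F^{m\times l}\times\mathbb F^{m\times l}$ satisfies

$$\dim L\le\lfloor m^2/4\rfloor+1.\tag{12}$$

If $l\ge2$, it also satisfies

$$\dim L\le ml/2+\lfloor m/2l\rfloor.\tag{13}$$

Schur's bound is the case $L=\{(\gamma^\intercal,\gamma)\}$ of (12), with $\gamma$ ranging over a commutative algebra that contains $\mathbf I$. Example 1 attains (13) when $2l$ divides $m$.

*Proof.* **Outline of the proof.** We bound $k=\dim L$ in two ways, in terms of the number $\rho$ of dimensions in which a generic column of $a$ varies. One bound decreases in $\rho$ and the other increases.

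Extending scalars preserves the hypotheses and $k$, so we may assume that $\mathbb F$ is algebraically closed. Let $\rho$ be the largest rank of the linear map $x\mapsto a(x)\xi$ over $\xi\in\mathbb F^l$. The vectors $\xi$ that attain it form a nonempty Zariski-open set, which contains a basis. Multiplying every $a(x)$ on the right by a fixed invertible matrix also preserves the hypotheses. We may therefore assume that each $a_i:L\to\mathbb F^m$ has rank $\rho$. Let $\mathcal N_i$ and $\mathcal R_i$ be its kernel and range.

**Step 1 (the decreasing bound).** If $b(x)=0$, then by (11) each $a_i(x)$ is orthogonal to every $b_j(y)$, and so $x=0$. Thus $b$ is injective on $L$, and in the same way so is $a$. Also by (11),

$$x\in\mathcal N_i\ \Longrightarrow\ \text{every column of }b(x)\text{ lies in }\mathcal R_i^\perp.\tag{14}$$

As $\dim\mathcal N_i=k-\rho$, we obtain

$$k\le\rho+l(m-\rho).\tag{15}$$

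**Step 2 (the increasing bound).** We claim that $a_i(\mathcal N_1)\subseteq\mathcal R_1$. Suppose instead that $x\in\mathcal N_1$ and $a_i(x)\notin\mathcal R_1$. Choose $y_1,\dots,y_\rho\in L$ whose images under $a_1$ form a basis of $\mathcal R_1$. The vectors

$$(a_1+\tau a_i)(y_1),\ \dots,\ (a_1+\tau a_i)(y_\rho),\ a_i(x)$$

are independent for $\tau=0$, and hence for some $\tau\ne0$. The last of them equals $(a_1+\tau a_i)(x/\tau)$. So $a_1+\tau a_i$ has rank greater than $\rho$, a contradiction.

Put $\delta_i=\dim(\mathcal R_1+\mathcal R_i)-\rho$. By the claim,

$$\dim a_i(\mathcal N_1)\le\dim(\mathcal R_1\cap\mathcal R_i)=\rho-\delta_i.$$

Choose a minimal set $J\subseteq\{2,\dots,l\}$ with $\mathcal R_1+\sum_{i\in J}\mathcal R_i=\mathbb F^m$. Then

$$|J|\le\min\{l-1,\ m-\rho\},\qquad\sum_{i\in J}\delta_i\ge m-\rho.\tag{16}$$

If $x\in\mathcal N_1$ and $a_i(x)=0$ for all $i\in J$, then (14) gives $b(x)=0$, so $x=0$. Therefore

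$$k-\rho\le\sum_{i\in J}(\rho-\delta_i)\le|J|\rho-(m-\rho).$$

Using $|J|\le m-\rho$ gives $k\le(\rho-1)(m-\rho+1)+1$, which proves (12). Using $|J|\le l-1$ gives

$$k\le(l+1)\rho-m.\tag{17}$$

**Step 3 (combining the bounds).** Let $l\ge2$, $e=2k-ml$ and $s=2\rho-m$. We must show that $e\le2\lfloor m/2l\rfloor$. The bounds (15) and (17) read

$$e\le m-(l-1)s,\qquad e\le(l+1)s-m.\tag{18}$$

Adding them gives $e\le s$, and then the first gives $m\ge e+(l-1)s\ge le$. This settles the case of even $e$.

If $e$ is odd, then $m$ and $s$ are odd. When $s\ge e+2$, we get $m\ge le+2(l-1)\ge l(e+1)$, which is again enough. It remains to exclude the case where $s=e$ is odd.

**Step 4 (the odd equality case).** If $s=e$, then both parts of (18) are equalities. Hence $m=ls$ and $m-\rho=(l-1)s/2$. By (16), some $i$ has $\delta_i\ge s/2$, and this is strict because $s$ is odd. So $\mathcal E=\mathcal R_1^\perp+\mathcal R_i^\perp$ satisfies

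$$\dim\mathcal E=m-\rho+\delta_i>m/2.\tag{19}$$

Equality in (15) means that $b(\mathcal N_1)$ and $b(\mathcal N_i)$ contain all the matrices allowed by (14). Thus $b$ maps $L'=\mathcal N_1+\mathcal N_i$ bijectively onto the matrices with columns in $\mathcal E$.

Take $x\in L'$ with $b_j(x)=0$ for some $j$. By (11), $a(x)^\intercal b_j(y)=0$ for all $y\in L'$, so the columns of $a(x)$ lie in $\mathcal E^\perp$. Since $l\ge2$, such elements $x$ span $L'$. Injectivity of $a$ now gives $l\dim\mathcal E\le l(m-\dim\mathcal E)$, contradicting (19). ∎

We next remove the spanning assumption. Define the rank penalty

$$c(a,b)=\begin{cases}2\mu-\operatorname{rk}a-\operatorname{rk}b,&l\ge2\text{ and }m<2l,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 4 (Arbitrary symmetric subspaces).** If $L$ is a symmetric subspace and $(a,b)\in L$, then

$$d_1(L)+d_2(L)\le2\kappa(m,l)+l\,c(a,b).$$

*Proof.* The case $l=1$ is immediate, so let $l\ge2$. Let $\mathcal P$ and $\mathcal Q$ be the spans of all the vectors $a_i(x)$ and of all the vectors $b_j(x)$, respectively. Put $\mathcal P_0=\mathcal P\cap\mathcal Q^\perp$ and $\mathcal Q_0=\mathcal Q\cap\mathcal P^\perp$.

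The dot product induces a perfect pairing between $\mathcal P/\mathcal P_0$ and $\mathcal Q/\mathcal Q_0$. Write their common dimension as $m-w$. In dual bases, the image $\bar L$ of $L$ is a spanning symmetric subspace with $m-w$ rows, or is zero if $w=m$.

From $\dim\mathcal P_0\le m-\dim\mathcal Q$ we obtain both

$$\dim\mathcal P_0+\dim\mathcal Q_0\le w\qquad\text{and}\qquad w\le2m-\dim\mathcal P-\dim\mathcal Q.\tag{20}$$

Also, $d_1(L)\le l\dim\mathcal P_0+\dim\bar L$ and $d_2(L)\le l\dim\mathcal Q_0+\dim\bar L$. Hence

$$d_1(L)+d_2(L)\le lw+2\dim\bar L.$$

If $m\ge2l$, then (13) bounds the right side by $ml+2\lfloor m/2l\rfloor=2\kappa$.

If $m<2l$, then (12) bounds it by

$$\frac{m^2}2+2+w\Big(l-m+\frac w2\Big).\tag{21}$$

Write $c=c(a,b)$. By (20), $w\le2(m-\mu)+c$. For $l\le m$, this gives $l-m+w/2\le c/2$, while $w\le m<2l$. For $l>m$, it gives $w\le c$, while $l-m+w/2\le l$. In both cases the last term of (21) is at most $lc$. The claim follows because $d_1+d_2$ is an integer and $\lfloor m^2/2\rfloor=2\lfloor m^2/4\rfloor$. ∎

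### C. Converses and Optimality Gaps for Matrix Products

**Theorem 4 (Converse for matrix products).** For every joint distribution of $(\mathbf A,\mathbf B)$ and every embedding of the matrix product satisfying (3),

$$\frac1nH(\mathbf Z)\ge H(\mathbf A\mid\mathbf B)+H(\mathbf B\mid\mathbf A)-\kappa(m,l)-\frac l2\,\mathbb E\,c(\mathbf A,\mathbf B).$$

*Proof.* Apply Lemma 2 to $X=g_1(\mathbf A^n)$ and $Y=g_2(\mathbf B^n)$. Let $(\tilde{\mathbf A}^n,\tilde{\mathbf B}^n)$ be the source pair corresponding to $(\tilde X,\tilde Y)$. It belongs to $F=F_{\tilde X-\tilde Y}$, and

$$\log|F|\overset{(a)}{\le}\frac12\sum_{i=1}^n\big(d_1(L_i)+d_2(L_i)\big)\overset{(b)}{\le}n\kappa+\frac l2\sum_{i=1}^nc\big(\tilde{\mathbf A}(i),\tilde{\mathbf B}(i)\big),$$

where $(a)$ is Lemma 3 and $(b)$ is Lemma 4. The mean of $c$ depends only on the two marginals, so taking expectations completes the proof. ∎

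**Corollary 1 (Optimality gaps).** For the product of $m\times l$ matrices over any finite field,

$$-\frac{\min\{m,l\}}{q-1}\le H^*-\big(2ml-\kappa(m,l)\big)\le\frac{6(\min\{m,l\}+1)}{q-1}.\tag{22}$$

The number of adder-channel uses needed for zero-error computation satisfies

$$0\le N^*-(2ml-\kappa)\le2l^2\quad\text{if }m\ge2l,\tag{23}$$

$$-4\le N^*-(2ml-\kappa)\le5\quad\text{if }m\le l.\tag{24}$$

*Proof.* For uniform sources, (8) gives $\frac l2\mathbb Ec\le l\theta q^{-|m-l|}\le\mu\theta$. Theorems 1 and 4 then yield (22).

If $m\ge2l$, then $c=0$, which gives the lower bound in (23). The upper bound follows from Proposition 1 and Example 1.

For the lower bound in (24), apply Theorem 4 to independent sources that are uniform on the full-rank matrices. There are more than $q^{ml}/4\ge q^{ml-2}$ such matrices, and $c=0$ on them. The upper bound is Proposition 2. ∎

**Example 3 (Elementwise correlated binary sources).** Let $q=2$ and $m\ge2l\ge4$. As in [1], let $\mathbf A$ be uniform, and obtain $\mathbf B$ by flipping each entry independently with probability $p$. With $h$ the binary entropy function, Theorem 4 shows that the Körner–Marton sum rate of any embedding satisfies

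$$\frac2nH(\mathbf Z)\ge ml\big(4h(p)-1-l^{-2}\big).$$

This exceeds the Slepian–Wolf sum rate $ml(1+h(p))$ whenever $h(p)>\frac23+\frac1{3l^2}$. In that range, no embedding makes Körner–Marton coding of the entire sum useful. The bound does not apply to hybrid schemes such as that of [6].

**Proposition 4 (Converse for chain products).**

$$H_K^*\ge K\log|\mathrm{GL}_m(\mathbb F_q)|-(K-1)\big(\lfloor m^2/4\rfloor+1\big).$$

*Proof.* Let $X_i=g_i(\mathbf M_i^n)$ and $Y_i=X_{i+1}+\dots+X_K$. Each $g_i$ is injective, because the other factors are invertible. The chain rule and independence give

$$nK\log|\mathrm{GL}_m(\mathbb F_q)|-H(\mathbf Z)=H(X_1,\dots,X_K\mid\mathbf Z)=\sum_{i=1}^{K-1}H(X_i\mid X_i+Y_i).$$

By Lemma 2 for the independent pair $(X_i,Y_i)$, the $i$-th term is at most $\max_t\log|F_t|$, where $F_t$ is formed from the supports of $X_i$ and $Y_i$.

Setting the first $i-1$ inputs to the identity shows that $X_i+Y_i$ determines $\mathbf M_i\cdots\mathbf M_K$. Setting the $i$-th input to the identity as well shows that $Y_i$ determines $\mathbf M_{i+1}\cdots\mathbf M_K$. Each element of $F_t$ therefore yields a pair $(a,b)=(\mathbf M_i^\intercal,\ \mathbf M_{i+1}\cdots\mathbf M_K)$ of sequences, and is determined by $a$.

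As in Lemma 3, these pairs span a symmetric subspace in each letter. That subspace is spanning, since its generators are pairs of invertible matrices. By (12), $\log|F_t|\le n(\lfloor m^2/4\rfloor+1)$. ∎

## V. Conclusions

We determined the least entropy of a sum that computes the product of two independent uniform $m\times l$ matrices without error, for every finite field, up to an additive $O(\min\{m,l\}/q)$. The saving over sending both matrices is governed by the size of the symmetric subspaces. Thus the gap between the symmetric and non-symmetric transformations of [1] is inherent for tall matrices, although (1) can be improved by a term linear in $m$ for each fixed $l$. For general nondegenerate bilinear maps, quadratic corrections of the kind used in [1] are optimal to within twice the output dimension.

Three questions remain open. First, Lemma 3 uses (3) on pairs that may be atypical, and we do not know whether an embedding that fails on a vanishing fraction of inputs can have a smaller sum. Second, we have no construction matching Theorem 4 for general correlated sources. Third, when $m/l$ is a constant greater than one, (22) determines the entropy $H^*$ to leading order, but our bounds do not do so for the worst-case length $N^*$.
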